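\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}

\title{Optimal regret in Block Markov Decision Processes\\ without reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Block Markov Decision Process (BMDP), a few hidden states drive the dynamics of $n$ observable contexts. Clustering the contexts can remove $n$ from the leading term of the regret. Van Vuren, Sloothaak, Wolf and Sanders showed that the optimal regret after $T$ steps is then of order $\sqrt T+n$. Their theorem requires that every policy visits all contexts about equally often. This leaves out the environments in which exploration is difficult.

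We prove that the same rate holds without any such condition. Our only assumption is that the transition laws of two latent states are either equal or a fixed distance apart. Cluster sizes, emission probabilities, the initial distribution and the difficulty of reaching a state are arbitrary. On this class, we determine the minimax regret to be $\sqrt T+n$, up to logarithms and factors that depend on neither $n$ nor $T$. We also show that recovering the clusters can cost regret $\Omega(n^{3/2})$. An optimal algorithm therefore has to act on a clustering that may be wrong. Ours does so by finding only those misclassifications that affect the regret.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Reinforcement learning in a Markov Decision Process (MDP) with $n$ states and no further structure has minimax regret of order $\sqrt{nT}$ \cite{azar}. One hopes to do better when many states behave alike, by merging them and sharing their data.

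Unless the similar states are known in advance, this plan is circular. States can only be compared once they have been visited, and reaching them may require a good policy. A theory of learned state aggregation has to explain whether both tasks can be solved together, and at what cost.

\subsection{Clustering and exploration in Block MDPs}

In a Block MDP (BMDP) \cite{kal}, each of $n$ contexts belongs to one of $S$ latent states. The law of the next context depends only on the current latent state and the action. The assignment of contexts to latent states is hidden.

Van Vuren et al.\ \cite{source} established that clustering reduces the regret to $\tilde O(\sqrt T+n)$, and that this is optimal. Their algorithm explores at random, recovers the clusters exactly with the method of \cite{jedra}, and then learns optimistically. It relies on \emph{$\eta$-reachability}: the latent transition probabilities are of comparable size, and so are the emission probabilities and the cluster sizes. Every policy then sees every context at rate $\Theta(1/n)$, so the circularity disappears.

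A single impossible transition, rare context or small cluster violates this assumption. We ask whether the rate $\sqrt T+n$ survives without it.

\subsection{Summary of results}

\subsubsection{Structural property}

Let $A$ be the number of actions and $p$ the latent transition kernel. Let $H$ be the horizon, $K$ the number of episodes, and $T=KH$. Section~\ref{sec:model} has the full definitions.

\begin{definition}[$\gamma$-Separation]\label{def:sep}
Let $\gamma\in(0,1]$. A BMDP is $\gamma$-separated if, for all latent states $s$ and $s'$, the quantity
\[
\frac1A\sum_a\|p(\cdot\mid s,a)-p(\cdot\mid s',a)\|_1
\]
is either zero or at least $\gamma$.
\end{definition}

It suffices that a single action tells two states apart, at the cost of a factor $A$ in $\gamma$. This action may be far from optimal. Some condition of this kind is needed, because otherwise the regret is $\Omega(\sqrt{nT})$ already for bandits with two clusters \cite{lee}.

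We call two contexts of the same \emph{type} if they have the same transition law under every action. There are at most $S$ types.

\subsubsection{Regret lower bounds}

Our first result shows that clustering is more expensive on this class than on the class of \cite{source}. It also records that the lower bound in $n$ and $T$ persists.

\begin{theorem}\label{thm:lower}
Consider $\frac12$-separated BMDPs with at most four latent states. Let $H\ge2$ and let $n$ be sufficiently large.
\begin{enumerate}[label=(\roman*)]
\item If $A\ge2$ and $K\ge n\vee A$, then every algorithm has regret $\Omega(\sqrt{AK}+n)$ on one of them.
\item Let $A=2$ and let $K$ be arbitrary. There is a family of such BMDPs, each with finitely many contexts and two types, with the following property. Every algorithm that recovers the types with probability at least $\frac12$ on each member has regret $\Omega(n^{3/2})$ on some member.
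\end{enumerate}
\end{theorem}

In the family of part (ii), the types can be recovered if $K$ is large. The obstacle is the cost of doing so.

\subsubsection{Algorithm and regret upper bound}

Our main result is that this cost can be avoided.

\begin{theorem}\label{thm:upper}
There are an absolute constant $C$ and a learning algorithm $\cL$, given $n,S,A,H,K,\gamma$ and the rewards, such that for every $\gamma$-separated BMDP $\Phi$ with at most $S$ latent states,
\[
\reg_K(\cL;\Phi)=\tilde O\Bigl(H^3S\sqrt{AT}+n\,(SAH/\gamma)^{C}\Bigr).
\]
Here $\tilde O$ hides powers of $\ln(2nSAHK/\gamma)$.
\end{theorem}

For fixed $S\ge4$, $A,H\ge2$ and $\gamma\le\frac12$, the minimax regret over separated BMDPs is thus $\tilde\Theta(\sqrt T+n)$ whenever $K\ge n$. The leading term has the optimal dependence on $A$, and depends on $n$ and $\gamma$ only through logarithms. To our knowledge, the best earlier guarantee on this class was the tabular bound $\tilde O(\sqrt{nT})$. At $T=n^2$, Theorem~\ref{thm:upper} improves this from $n^{3/2}$ to $n$. By Theorem~\ref{thm:lower}(ii), no algorithm that recovers the clusters can do the same.

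Theorem~\ref{thm:upper} is a statistical result. The algorithm searches over subsets of contexts and takes exponential time. We have not optimized the powers of $S$ and $H$, and the proof gives $C=31$. Our class also does not contain that of \cite{source}. Their identifiability condition admits states that differ only in their \emph{incoming} transitions, which is informative when the predecessors are known to be visited often.

\subsection{Summary of proof techniques}

\subsubsection{Proof of the regret lower bounds}

For Theorem~\ref{thm:lower}(ii), we hide one context whose costly action leads to an unknown half of a large set. By the birthday bound, checking one context takes about $\sqrt n$ plays. There are $\Theta(n)$ contexts to check.

\subsubsection{Proof of the regret upper bound}

The algorithm keeps a dictionary of the types found so far, and labels each context by its closest entry. Contexts of a missing type receive a wrong label. We call them \emph{impostors}. Three arguments control them. In this sketch we only track $n$ and $T$.

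First, a frequently visited missing type can be learned from one of its members. Each member that we find makes it cheaper to recognize the next. Checking one candidate costs $\sqrt n$, so we can afford $\sqrt n+T^{1/4}$ random candidates. If these reveal nothing, then frequently visited impostors have mass $w\le n^{-1/2}\wedge T^{-1/4}$. A loss of $w$ per step is too large, but a loss of $w^2$ is acceptable.

Second, we spot-check the value estimates of individual contexts, with random sample sizes. Impostors whose one-step errors add up to too much then raise an alarm, which supplies the one member that we need.

Third, an impostor may pass this check and still matter. It can lead to other impostors, whose errors are too small to be detected one by one. To expose it, we give every context a random sign, called its \emph{score}. The mean of the score bounds the hidden error of that context. Scores are then spot-checked in the previous round as if they were values. This carries weak evidence backwards along chains of impostors, without identifying them. What remains undetected is of order $w^2$.

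\subsection{Related literature}

\subsubsection{Latent state estimation and clustering}

The clustering methods for Block Markov Chains \cite{spy} and BMDPs \cite{jedra} assume clusters of linear size and near-uniform visitation. The online spectral algorithm of \cite{aziz} uses ergodicity and rank conditions. On reachable BMDPs, its regret bound is $\tilde O(\sqrt T+n^2)$; see \cite{source}. Finding small clusters after large ones is a known strategy for graphs \cite{ailon}. Here the learner must in addition reach the contexts, and pays for each observation.

\subsubsection{Learning without separation}

Representation learning can dispense with reachability when a class of decoders is given \cite{briee,musik}. Its guarantees depend on the logarithm of the class size. For arbitrary decoders this is $n\ln S$, so $n$ stays in the leading term. The same holds for context-lumpable bandits, whose regret scales as $\sqrt{(n+A)T}$ for fixed $S$ \cite{lee,luzhang}.

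\subsubsection{Distribution testing and regret minimization}

We use several existing tools. Our membership test builds on coincidence testing \cite{paninski}, the reduction of identity to uniformity \cite{goldreich}, and the trade-off between training and test samples in \cite{gerber}. Labels come from a minimum distance estimate \cite{devroye}. The random sample sizes are a form of precision sampling \cite{ako}, and our pooled estimator faces the problem of untrusted batches \cite{qiao}. Multiplying two independent residuals to estimate a squared error goes back to \cite{baird}, and a related statistic is used for model selection in \cite{fkl}. The induction over estimated gaps follows \cite{monster,falcon}. The exploration routine uses the learning rates of \cite{jin}.

\section{Model definitions}\label{sec:model}

\subsection*{Elementary notation}

Write $[m]=\{1,\dots,m\}$, $t_+=t\vee0$ and $1/0=\infty$. For a function $\nu$ on $[n]$ and $X\subseteq[n]$, let $\nu(X)=\sum_{x\in X}\nu(x)$. The relation $\lesssim$ hides an absolute constant.

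\subsection{Block Markov Decision Processes}

We use the model of \cite{source}. A BMDP has a decoding function $f:[n]\to[S]$, a latent kernel $p$, and emission distributions $q(\cdot\mid s)$ supported on $f^{-1}(s)$. Its transition kernel is
\[
P(y\mid x,a)=p(f(y)\mid f(x),a)\,q(y\mid f(y)).
\]
An episode $(x_1,a_1,\dots,a_H,x_{H+1})$ starts from $x_1\sim\mu$. The rewards $r_h(x,a)\in[0,1]$ are known and may depend on the context. The objects $f,p,q,\mu$ are unknown.

We write $PV(x,a)=\sum_yP(y\mid x,a)V(y)$. For a type $s$, let $P_s(\cdot\mid a)$ be the common transition law of its contexts, and let $P_sV(a)=\sum_yP_s(y\mid a)V(y)$.

\subsection{Policies, learning algorithms and regret}

Policies are memoryless. For functions $u=\{u_h\}_{h\in[H]}$ on $[n]\times[A]$, set $u(\pi)=\E_\pi\sum_hu_h(x_h,a_h)$. The \emph{gap} of $\pi$ is $\Delta(\pi)=\max_{\pi'}r(\pi')-r(\pi)$. Before each episode, a learning algorithm picks a policy using the earlier episodes and its own randomness. Its regret $\reg_K(\cL;\Phi)$ is the expected sum of the gaps of these $K$ policies.

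\section{Regret lower bounds}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Take two absorbing contexts $x_+$ and $x_-$, and let $\mu$ be uniform on the others. The only nonzero reward is $r_2(x_+,\cdot)=1$.

First let the initial contexts share one latent state, and let each action lead to $x_+$ with a probability in $[\frac14,\frac34]$ and to $x_-$ otherwise. This BMDP is $\frac12$-separated. It is an $A$-armed Bernoulli bandit, and for $K\ge A$ such bandits have minimax regret $\Omega(\sqrt{AK})$ \cite[Section~3.3]{bubeck}.

Next assign each initial context to one of two latent states by a fair coin. In the first, odd actions lead to $x_+$ and even actions to $x_-$. In the second, the roles are reversed. This BMDP is also $\frac12$-separated. The first visit to each context costs $\frac12$ in expectation. For $K\ge n$, the expected number of first visits is at least $(1-1/e)(n-2)$. Taking the harder of the two families proves the claim. \qed

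\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Let $n_0=\lfloor n/3\rfloor$. Take disjoint sets $X$ and $Y$ of sizes $n_0$ and $2n_0$, and let $\mu$ be uniform on $X$. The only nonzero reward is $r_1(\cdot,1)=1$. All transitions are uniform on $Y$, with one exception: action $2$ at a context $x^*\in X$ leads to a uniform element of a set $Y^*\subset Y$ of size $n_0$. This is a $\frac12$-separated BMDP with four latent states and two types. Recovering the types means finding $x^*$. The regret is the expected number of plays of action $2$ in round $1$.

Draw $x^*$ and $Y^*$ uniformly. Put $m=\lfloor\sqrt{n_0}/4\rfloor$ and $R=mn_0/8$. Compare with the model that has no exception. In both models, the first $m$ outcomes of $(x^*,2)$ are distinct with probability at least $1-\frac1{32}$. Given this, they form a uniform sequence of distinct elements of $Y$. We can therefore couple these outcomes so that they agree with probability at least $1-\frac1{32}$, and make all other randomness identical.

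The run without exception is independent of $x^*$. During its first $R$ costly plays, at most $R/m$ contexts are played more than $m$ times. Hence the algorithm finds $x^*$ using at most $R$ costly plays with probability at most $\frac1{32}+\frac18+\frac1{n_0}\le\frac14$. If it succeeds with probability $\frac12$, its average regret is at least $R/4=\Omega(n^{3/2})$. \qed

\section{Algorithm description}\label{sec:alg}

Let $C_0$ be a large absolute constant, and set
\[
L=\lceil C_0\ln(2nSAHK/\gamma)\rceil,\qquad \kappa=\lceil SAHL/\gamma\rceil,\qquad M_\star=n\kappa^9,\qquad m_\star=\lceil\sqrt n\,\rceil\kappa^8 .
\]

To \emph{probe} a context means to play a uniformly random action $a$ there and record $(a,y)$, where $y$ is the next context. With probability $\frac12$, we replace the record by a uniform element of $[A]\times[n]$. A probe of a context of type $s$ thus has law
\[
\sigma_s(a,y)=\frac{P_s(y\mid a)+1/n}{2A}.
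\]
Separation gives $\|\sigma_s-\sigma_{s'}\|_1\ge\gamma/2$ for distinct types.

A \emph{dictionary} $\cD$ is a list of distributions on $[A]\times[n]$. It is \emph{valid} if its entries $\tilde\sigma_s$ can be indexed by distinct types so that, for all $a$ and $y$,
\begin{equation}\label{eq:valid}
\sigma_s(a,y)\le(1+\kappa^{-3})\tilde\sigma_s(a,y)\qquad\text{and}\qquad A\tilde\sigma_s(a,y)\le q(y\mid f(y))+1/n.
\end{equation}
The first inequality implies $\|\sigma_s-\tilde\sigma_s\|_1\le2\kappa^{-3}$. A context is \emph{genuine} if its type has an entry, and an \emph{impostor} otherwise.

\subsection{Outer loop}

The algorithm maintains a dictionary, a sample size $N$, and gap estimates $g_h(x,a)\in[0,H]$ with $\min_ag_h(x,a)=0$. We call one pass through the loop of Algorithm~\ref{alg:outer} an \emph{attempt}. Each attempt either finds a new type or improves $g$.

\begin{algorithm}[ht]
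\begin{algorithmic}[1]
\State Play the uniform policy for $n\kappa^{11}$ episodes. Let $\hat\mu$ be the empirical law of $x_1$.
\State Let $F_\ell$ be the set of contexts that start at least $2^\ell$ and fewer than $2^{\ell+1}$ of these episodes.
\State Pick $\ell$ with $2^\ell\ge2\kappa^9$ that maximizes $2^\ell|F_\ell|$. Starting from $\cD=\emptyset$, add \textsc{Extract}$(F_\ell,2^\ell\wedge M_\star)$.
\State $N\gets1$, $g\gets0$
\While{fewer than $K$ episodes have been played}
\State Run \textsc{Explore}, and then \textsc{Backup}$(h)$ for $h=H,\dots,1$.
\State If some \textsc{Backup} found an entry, add one such entry to $\cD$. Otherwise $(g,N)\gets(g',2N)$.
\EndWhile
\end{algorithmic}
\caption{The outer loop. Line 3 obtains its probes by replaying line 1 at round $1$.}\label{alg:outer}
\end{algorithm}

An attempt uses the quantities
\begin{gather*}
\omega(y)=\frac1n+\hat\mu(y)+A\max_{s\in\cD,\,a}\tilde\sigma_s(a,y),\qquad
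\lambda(y)=H^2\sqrt{\frac N{SA}}\;\omega(y)+\kappa^{12},\\
w=\frac1{\kappa^3(\sqrt n+N^{1/4})},\qquad \tau=\lceil L/w\rceil .
\end{gather*}
All counts and labels are reset at the start of an attempt.

\subsection{Exploration and replay}

\textsc{Explore} plays $N$ episodes. Its first $\kappa^2$ visits to a context $x$ are probes. At the end of the episode in which they are completed, $x$ receives a \emph{label} $\hat f(x)$. This is the entry $s$ that minimizes the largest difference between $\tilde\sigma_s$ and the empirical law of these probes, over the sets $\{\tilde\sigma_{s'}>\tilde\sigma_{s''}\}$ with $s',s''\in\cD$.

Let $N_{k,h}(x,a)$ count the visits to $(x,a)$ in round $h$ before episode $k$. Let $N_{k,h}(s,a)$ be its sum over the contexts that already have label $s$. Define
\begin{equation}\label{eq:bonus}
\beta_{k,h}(s,a)=\frac{L^2}{\sqrt{N_{k,h}(s,a)}}+\frac{n\kappa^{16}}{N_{k,h}(s,a)},\qquad
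b_{k,h}(x,a)=\frac{\lambda(x)}{N_{k,h}(x,a)}+H^2L\,\beta_{k,h}(\hat f(x),a),
\end{equation}
with $b_{k,h}(x,a)=\infty$ while $x$ has no label.

Let $\alpha_t=(H+1)/(H+t)$ and $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. Start from $W_{0,h}=16H^2$ for $h\le H$, and let $W_{k,H+1}=0$. Suppose that the $t=N_{k,h}(x,a)$ earlier visits occurred in episodes $k_1<\dots<k_t$ and led to $y_1,\dots,y_t$. Set
\begin{align*}
Q_{k,h}(x,a)&=b_{k,h}(x,a)-g_h(x,a)+\sum_{i=1}^t\alpha_t^iW_{k_i,h+1}(y_i),\\
W_{k,h}(x)&=W_{k-1,h}(x)\wedge\max_aQ_{k,h}(x,a).
\end{align*}
The policy $\pi_k$ is uniform on the maximizers of $Q_{k,h}(x,\cdot)$. In particular, it is uniform on all actions at unlabeled contexts. Note that $W_{k,h}\ge0$.

We omit $k$ for the final values, at $k=N+1$. Let $N_h(x)=\sum_aN_h(x,a)$. For each round $h$, we organize the contexts as follows.
\begin{itemize}
\item A context is \emph{active} if $N_h(x)\ge2\kappa^9$. Active contexts have labels.
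\item A \emph{bin} consists of all active contexts with a given label and a given value of $\ell=\lfloor\log_2N_h(x)\rfloor$. Its sample size is $m=2^\ell\wedge M_\star\ge\kappa^9$.
\item An \emph{$a$-group} $G$ consists of all contexts in a bin with $m_G\le N_h(x,a)<2m_G$, where $m_G\in\{1,2,4,\dots\}$. It is \emph{small} if $N_h(G)\le n\kappa^{12}$.
\end{itemize}
There are at most $SL$ nonempty bins and at most $SAL^2\le\kappa^2$ nonempty groups.

All further data come from \emph{replays}. A replay of round $h$ receives a list of requests, each for a fresh transition or probe at an active context. It lasts $L^2N$ episodes. In each, it follows a uniformly chosen $\pi_k$ before round $h$. In round $h$, it serves an open request at the current context if there is one. At all other times it plays an action with $g=0$. Requests that remain open receive arbitrary answers.

\subsection{Latent state estimation}

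Fix a bin with label $s$ and sample size $m$. Split $[0,1)$ into intervals of lengths $\tilde\sigma_s(a,y)$. To \emph{hash} a probe, draw a uniform point in its interval, and report which of $d=n\kappa^{12}$ equal subintervals of $[0,1)$ contains that point.

A \emph{witness} of size $M$ is the set $Y\subseteq[d]$ of hash values of $M$ probes. We test a context against $Y$ with $\lceil n\kappa^{16}/M\rceil$ further probes. The witness \emph{flags} the context if the fraction of their hash values in $Y$ is at least $(|Y|+\gamma^2M/200)/d$.

The routine \textsc{Search} receives a list of \emph{nominated} contexts. It performs the following steps in all bins in parallel.
\begin{enumerate}[label=S\arabic*.]
\item If $m\le m_\star$, set $j=\lceil n\kappa^{16}/m^2\rceil$, put each context of the bin in $F$ with probability $\kappa^9/m$, and go to S3. Otherwise set $j=1$, and let $F$ contain the nominees in the bin that are flagged by a witness made of $m_\star$ of their own probes.
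\item If $m|F|\ge M_\star$, return \textsc{Extract}$(F,m)$.
\item If $|F|<j$, return nothing.
\item Probe each $x\in F$ $m$ times. Each $j$-element set $X\subseteq F$ yields a witness $Y_X$ of size $jm$. Let $m'=\lceil n\kappa^{16}/(jm)\rceil$. Select each context of the bin with probability $1\wedge(\kappa^8/m')$, and probe it $m'$ more times. Start from $F'=\emptyset$. While some $Y_X$ flags at least $2j$ selected contexts outside $F'$, add these to $F'$. Then replace $(F,j)$ by $(F',2j)$ and go to S2.
\end{enumerate}

\textsc{Extract}$(F,m)$ takes a uniformly random subset $F_0\subseteq F$ of size $|F|\wedge\lceil LM_\star/m\rceil$. It collects two batches of $m$ probes from each member. Let $\hat\sigma_X$ be the pooled empirical law of the first batch on $X\subseteq F_0$. The routine looks for a set $X$ such that
\begin{enumerate}[label=(\alph*)]
\item $m|X|\ge n\kappa^8$;
\item $\|\hat\sigma_{X'}-\hat\sigma_X\|_1\le\gamma/50$ for all $X'\subseteq X$ with $m|X'|\ge n\kappa^2$; and
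\item $\|\hat\sigma_X-\tilde\sigma_s\|_1>\gamma/4$ for all $s\in\cD$.
\end{enumerate}
If there is one, it returns the pooled empirical law of the second batch on $X$.

\subsection{Value estimation}

\textsc{Backup}$(h)$ receives $L+2$ \emph{features} $\phi:[n]\to[-1,1]$ from round $h+1$. They are $V_{h+1}/H$, the indicator of a set $B_{h+1}$, and scores $Z^1_{h+1},\dots,Z^L_{h+1}$. For $h=H$, all features are zero. Steps B1--B3 use one replay each.

\begin{enumerate}[label=B\arabic*.]
\item \emph{Pooling.} For each $(s,a)$, take the $a$-group $G$ with label $s$ that maximizes $m_G|G|$. Request $m_G$ transitions under $a$ from each member. For each feature, compute the empirical mean of every member, clip these means to within $2\sqrt{L/m_G}$ of their median, and average them. Call the result $\hat P_h\phi(s,a)$. If there is no such group, set it to zero.

\item \emph{Spot checks.} For each active $x$ and each $a$ with $N_h(x,a)\ge1$, draw $U$ uniformly from $(0,1]$ and request
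\[
m(x,a)=N_h(x)\wedge\lfloor N_h(x,a)/U\rfloor
\]
transitions. The context $x$ raises an \emph{alarm} if, for some action and feature, their empirical mean differs from $\hat P_h\phi(\hat f(x),a)$ by more than $\sqrt{L/m(x,a)}+\beta_h(\hat f(x),a)$. Let $B_h$ contain the contexts that raise an alarm or belong to a small group.

\item \emph{Scores.} Generate $Z^i_h(x)\in\{\pm1\}$ independently for all $i\in[L]$ and $x\in[n]$, as follows. Pick an action $a$ and a feature $\phi$ uniformly. If $x$ is in no $a$-group, toss a fair coin. Otherwise pick a uniform \emph{peer} $x'$ from its $a$-group $G$. With fresh transitions $y_l$ from $(x,a)$ and $y'_l$ from $(x',a)$, form two independent copies $R,R'$ of
\begin{equation}\label{eq:score}
\frac1{L\sqrt{m_G}}\sum_{l=1}^{m_G}\bigl(\phi(y_l)-\phi(y'_l)\bigr),\quad\text{clipped to }[-1,1].
\end{equation}
Let $Z^i_h(x)$ be a random sign with conditional mean $RR'/2$.

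\item \emph{Nominations.} Nominate $\tau$ independent draws from the normalized weights $\omega$, and $\tau$ independent uniform draws from each group. Also nominate the $\tau$ most visited contexts among those that raised an alarm, or all of them if there are fewer. Run \textsc{Search}.

\item \emph{Values.} Let $\hat v_h(x,a)=H\,\hat P_h(V_{h+1}/H)(\hat f(x),a)$, or $0$ if $x$ has no label. Set
\[
V_h(x)=\max_a\{r_h(x,a)+\hat v_h(x,a)\},\qquad g'_h(x,a)=V_h(x)-r_h(x,a)-\hat v_h(x,a).
\]
\end{enumerate}
By induction, $0\le V_h\le H-h+1$. Hence $g'_h\in[0,H]$ and $\min_ag'_h(x,a)=0$.

\section{Regret analysis of Algorithm~\ref{alg:outer}}\label{sec:analysis}

\subsection{Proof outline}

Call $g$ \emph{$\epsilon$-calibrated} if $|g(\pi)-\Delta(\pi)|\le\frac12\Delta(\pi)+\epsilon$ for every policy $\pi$. We maintain the following invariant at the start of each attempt:
\begin{equation}\label{eq:inv}
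\cD\text{ is valid and nonempty},\qquad \mu\le2\hat\mu+1/n,\qquad g\text{ is $\epsilon_N$-calibrated},
\end{equation}
where
\[
\epsilon_N=H^3L^4\sqrt{SA/N}+n\kappa^{20}/N .
\]
By \eqref{eq:valid}, the invariant implies $\omega([n])\le S+3$. It also implies that $\mu$, and $P_s(\cdot\mid a)$ for all $s\in\cD$ and all $a$, are bounded by $4\omega$. The proof has four parts.

\begin{enumerate}[label=Part \arabic*.,leftmargin=*]
\item \textsc{Explore} is cheap, and it collects enough data along every policy with a small estimated gap. This does not require the labels to be right.
\item \textsc{Search} finds a new type whenever a frequently visited impostor is nominated.
\item If no new type is found, then the remaining impostors are harmless, and $g'$ is better calibrated than $g$.
\item There are at most $S+L$ attempts, and calibration bounds the regret of each.
\end{enumerate}

Hidden constants do not depend on $C_0$. Since $\kappa\ge L\ge C_0/2$, they can be absorbed into a factor $L$ or $\kappa$. An event holds \emph{with high probability} (w.h.p.) if, given the past, it fails with probability at most $(nK\kappa)^{O(1)}e^{-\Omega(L)}$. We intersect polynomially many such events. For large $C_0$, their failure contributes $O(1)$ to the regret.

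We draw the answers to all requests before their replay starts. This does not change the law of the process. We analyze the routines as if they received all these independent answers, which Lemma~\ref{lem:replay} justifies.

\subsection{Proof of Theorem~\ref{thm:upper}}

In Parts 1--3, fix an attempt that starts with \eqref{eq:inv}.

\subsubsection*{Part 1: Exploration and replay}

The next two results are proved in Appendix~\ref{app:explore}.

\begin{proposition}\label{prop:explore}
The following hold w.h.p.
\begin{enumerate}[label=(\roman*)]
\item Every labeled genuine context has its type as its label.
\item $N\langle\mu,W_1\rangle+\sum_kg(\pi_k)+\sum_{h,x,a}N_h(x,a)g_h(x,a)\lesssim N\epsilon_N/L$.
\item If $W_h(x)<16H^2$, then for every $a$,
\[
W_h(x)\ge\tfrac12b_h(x,a)-g_h(x,a)+\bigl(1-\tfrac1{2H}\bigr)PW_{h+1}(x,a).
\]
\item If $y$ is active in round $h$, then $\sum_k\Prob_{\pi_k}[x_h=y]\ge N_h(y)/4$. Moreover, $3N_h(y)$ is at least $N\mu(y)$ if $h=1$, and at least $\sum_{x,a}N_{h-1}(x,a)P(y\mid x,a)$ if $h>1$.
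\end{enumerate}
\end{proposition}

From now on, we condition on an outcome of \textsc{Explore} with these properties.

\begin{lemma}\label{lem:replay}
W.h.p., every replay serves all its requests. In expectation, Steps B1--B3 of \textsc{Backup}$(h)$ request $O(L)N_h(x,a)$ transitions from $(x,a)$.
\end{lemma}

\subsubsection*{Part 2: Finding new types}

A \emph{cohort} consists of all impostors of one type in one bin. The members of a cohort $\cC$ are \emph{frequent} if $N_h(\cC)\ge8M_\star$, and \emph{rare} otherwise. Let $\cX_h$ be the set of frequent impostors of round $h$. There are at most $S^2L$ cohorts, so
\begin{equation}\label{eq:rare}
N_h(\{\text{rare impostors}\})\le8S^2LM_\star\le n\kappa^{11}.
\end{equation}
Appendix~\ref{app:search} proves the following.

\begin{proposition}\label{prop:search}
\textsc{Search} uses $O(L)$ replays, and w.h.p.\ it has the following properties.
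\begin{enumerate}[label=(\roman*)]
\item It makes $O(n\kappa^{12})$ probes, plus at most $2m_\star$ per nominee.
\item Adding any one of the returned entries to $\cD$ gives a valid dictionary.
\item It returns an entry if some $x\in\cX_h$ is nominated or has $N_h(x)\le m_\star$.
\end{enumerate}
\end{proposition}

\subsubsection*{Part 3: Bounding the effect of the remaining impostors}

For an active context $x$, define
\[
\theta_h(x,a)=\max_\phi\bigl|P\phi(x,a)-P_{\hat f(x)}\phi(a)\bigr|\in[0,2],
\]
where $\phi$ ranges over the features given to \textsc{Backup}$(h)$. This vanishes if $x$ is genuine. Call $(x,a)$ \emph{significant} if $\theta_h(x,a)>4\beta_h(\hat f(x),a)$. Call it \emph{heavy} if in addition $x\in\cX_h$ and $N_h(x)\theta_h(x,a)^2\ge16L$.

A distribution $\nu$ is \emph{$N'$-covered} in round $h$ if $\nu\le4\omega$ and $\nu(y)\le N_h(y)/N'$ for all active $y$. By Proposition~\ref{prop:explore}(iv), $\mu$ is $N/3$-covered in round $1$.

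The next proposition describes what an unsuccessful search reveals. It is proved in Appendix~\ref{app:silent}.

\begin{proposition}\label{prop:silent}
W.h.p., if the attempt finds no entry, then the following hold for all $h$.
\begin{enumerate}[label=(\roman*)]
\item $\omega(\cX_h)\le(S+3)w$, and $|G\cap\cX_h|\le w|G|$ for every group $G$.
\item $|\hat P_h\phi(s,a)-P_s\phi(a)|\le\beta_h(s,a)$ for all $s\in\cD$, all $a$, and all features.
\item If $h<H$ and $N_h(s,a)\ge n\kappa^{14}$, then $P_s(\cdot\mid a)$ is $N_h(s,a)/(16L^2)$-covered in round $h+1$.
\item Only rare impostors raise an alarm. If $(x,a)$ is significant and $x\notin B_h$, then $N_h(x,a)\theta_h(x,a)^2<16L$.
\item The sum of $N_h(x,a)\theta_h(x,a)^2$ over all heavy pairs is at most $32L^2$.
\end{enumerate}
\end{proposition}

Let $z_h(x)$ be the mean of $Z^i_h(x)$, given everything before \textsc{Backup}$(h)$. Since $R$ and $R'$ are independent and identically distributed given $(a,\phi,x')$,
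\begin{equation}\label{eq:z}
z_h(x)=\tfrac12\E\bigl[\E[R\mid a,\phi,x']^2\bigr]\in[0,\tfrac12],
\end{equation}
where $R=0$ if a fair coin is tossed. The following proposition, proved in Appendix~\ref{app:scores}, gives the three properties of scores that we need. They dominate undetected errors, they are small on average, and their means are visible through the features.

\begin{proposition}\label{prop:scores}
W.h.p., if the attempt finds no entry, then the following hold for all $h$.
\begin{enumerate}[label=(\roman*)]
\item If $(x,a)$ is significant and $x\notin B_h$, then $z_h(x)\ge\kappa^{-4}N_h(x,a)\theta_h(x,a)^2$.
\item If $\nu$ is $N'$-covered in round $h$, then $\nu(B_h)\le2n\kappa^{14}/N'$ and $\langle\nu,z_h\rangle\le\kappa w+n\kappa^{14}/N'$.
\item If $h<H$ and $x$ is active, then $|Pz_{h+1}(x,a)-P_{\hat f(x)}z_{h+1}(a)|\le2\theta_h(x,a)$ for all $a$.
\end{enumerate}
\end{proposition}

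We can now bound the Bellman errors $\xi_h=\hat v_h-PV_{h+1}$ along every policy.

\begin{proposition}\label{prop:certificate}
Suppose that the conclusions of Propositions~\ref{prop:explore}, \ref{prop:silent} and~\ref{prop:scores} hold. Then $8|\xi|(\pi)\le g(\pi)+\epsilon_N$ for every policy $\pi$.
\end{proposition}

\begin{proof}
Let $D_{H+1}=0$ and $D_h(x)=\max_a\{8|\xi_h|-g_h+PD_{h+1}\}(x,a)$. By dynamic programming, it suffices to prove $\langle\mu,D_1\rangle\le\epsilon_N$. Note that $D_h\le8H^2$. Put
\[
c_h=\bigl(1-\tfrac1{2H}\bigr)^{h-1}\in[\tfrac12,1],\qquad \delta=H^2L^3\sqrt{SA/N},\qquad E_h=\bigl(D_h-c_hW_h-(H-h)\delta\bigr)_+ .
\]
We prove by backward induction that
\begin{align}
E_h&\le8H^2\one_{B_h}+z_h+(H-h)\kappa w,\label{eq:P1}\\
\langle\nu,E_h\rangle&\le\delta+H^2\Bigl(\frac L{\sqrt{N'}}+\frac{8n\kappa^{11}}{N'}\Bigr)\quad\text{for all $\nu$ that are $N'$-covered in round $h$.}\label{eq:P2}
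\end{align}
Both hold for $h=H$, because $\xi_H=0$ and so $E_H=0$.

Let $h<H$. If $W_h(x)=16H^2$, then $E_h(x)=0$. Consider any other context $x$, and let $a=a(x)$ attain the maximum in $D_h(x)$. We drop the arguments of $b$, $\beta$, $\theta$ and $\xi$. Proposition~\ref{prop:explore}(iii) gives $b\le34H^2$. By \eqref{eq:bonus}, $x$ is therefore active, and its label $s$ has $N_h(s,a)\ge n\kappa^{16}$. Hence $P_s(\cdot\mid a)$ is $N_h(s,a)/(16L^2)$-covered in round $h+1$.

Multiply Proposition~\ref{prop:explore}(iii) by $c_h$ to get $c_hW_h(x)\ge b/4-g_h(x,a)+c_{h+1}PW_{h+1}(x,a)$. Proposition~\ref{prop:silent}(ii) gives $|\xi|\le H(\beta+\theta)$. Consequently,
\begin{equation}\label{eq:step}
E_h(x)\le\Bigl(8H(\beta+\theta)+PE_{h+1}(x,a)-\delta-\frac{\lambda(x)}{4N_h(x,a)}-\frac{H^2L\beta}4\Bigr)_+ .
\end{equation}

\emph{Genuine contexts.} Here $\theta=0$ and $P(\cdot\mid x,a)=P_s(\cdot\mid a)$. By \eqref{eq:P2} for round $h+1$, we have $PE_{h+1}(x,a)\le\delta+5H^2\beta$. So \eqref{eq:step} gives $E_h(x)=0$.

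\emph{Impostors.} Here $P(\cdot\mid x,a)$ need not be covered, so we use \eqref{eq:P1} instead. The indicator of $B_{h+1}$ is a feature. With Proposition~\ref{prop:scores}(iii) and then (ii), we obtain
\begin{align*}
PE_{h+1}(x,a)&\le8H^2\bigl(P_s(B_{h+1}\mid a)+\theta\bigr)+P_sz_{h+1}(a)+2\theta+(H-h-1)\kappa w\\
&\le10H^2\theta+O(H^2\beta)+(H-h)\kappa w .
\end{align*}
The last term of \eqref{eq:step} absorbs all multiples of $\beta$. It also absorbs the multiples of $\theta$ unless $(x,a)$ is significant. Thus $E_h(x)\le(H-h)\kappa w+u(x)$, where $u(x)=0$ if $(x,a)$ is not significant, and otherwise
\begin{equation}\label{eq:u}
u(x)=\Bigl(18H^2\theta-\frac{\lambda(x)}{4N_h(x,a)}\Bigr)_+\le18H^2\theta\ \wedge\ \frac{18^2H^4N_h(x,a)\theta^2}{\lambda(x)} .
\end{equation}
Here we used $(t-t')_+\le t^2/(4t')$. Set $u=0$ on all contexts not considered in this step.

\emph{Proof of \eqref{eq:P1}.} On $B_h$, use $E_h\le8H^2$. Outside $B_h$, combine \eqref{eq:u}, $\lambda\ge\kappa^{12}$ and Proposition~\ref{prop:scores}(i) to get $u\le z_h$.

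\emph{Proof of \eqref{eq:P2}.} The function $E_h$ is supported on active impostors. By \eqref{eq:rare}, the rare ones contribute at most $8H^2n\kappa^{11}/N'$. The frequent ones contribute in three ways.
\begin{itemize}
\item Since $\nu(\cX_h)\lesssim Sw$, the term $(H-h)\kappa w$ contributes $O(\kappa^2w^2)=O(N^{-1/2})$.
\item For heavy pairs $(x,a(x))$, use the second bound in \eqref{eq:u}. We have $\nu/\lambda\le4H^{-2}\sqrt{SA/N}$. By Proposition~\ref{prop:silent}(v), their contribution to $\langle\nu,u\rangle$ is $O(H^2L^2\sqrt{SA/N})$.
\item All other significant pairs have $u(x)\lesssim H^2\sqrt{L/N_h(x)}$. Since $\omega\ge1/n$,
\[
\sum_{x\in\cX_h}\frac{\nu(x)}{\sqrt{N_h(x)}}\le\sum_{x\in\cX_h}\sqrt{\frac{\nu(x)}{N'}}\le\frac{2\sqrt n\,\omega(\cX_h)}{\sqrt{N'}}\le\frac1{\sqrt{N'}} .
\]
So these pairs contribute at most $H^2L/\sqrt{N'}$.
\end{itemize}
The first two items add up to at most $\delta$. This completes the induction.

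Finally, apply \eqref{eq:P2} to $\mu$ and use Proposition~\ref{prop:explore}(ii):
\[
\langle\mu,D_1\rangle\le\langle\mu,W_1\rangle+H\delta+H^2\bigl(L\sqrt{3/N}+24n\kappa^{11}/N\bigr)\lesssim\epsilon_N/L . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:calibration}
If the conclusion of Proposition~\ref{prop:certificate} holds, then $g'$ is $\epsilon_{2N}$-calibrated.
\end{lemma}

\begin{proof}
Calibration of $g$ gives $|\xi|(\pi)\le(\Delta(\pi)+\epsilon_N)/4$ for all $\pi$. By telescoping,
\[
g'(\pi)=\Delta(\pi)+c-\xi(\pi),\qquad c=\langle\mu,V_1\rangle-\max_{\pi'}r(\pi').
\]
An optimal policy has $g'(\pi)\ge0$, so $c\ge-\epsilon_N/4$. Some policy has $g'(\pi)=0$, so $c\le\epsilon_N/4$. Thus $|g'(\pi)-\Delta(\pi)|\le\Delta(\pi)/4+\epsilon_N/2$. It remains to note that $\epsilon_N/2\le\epsilon_{2N}$.
\end{proof}

\subsubsection*{Part 4: Summing the regret}

Consider first the initialization. Contexts that start at least $4\kappa^9$ episodes account for at least half of all starts. The chosen set therefore has $2^\ell|F_\ell|\ge n\kappa^{11}/(4L)\ge M_\star$. All contexts are impostors when $\cD=\emptyset$. The proofs of Proposition~\ref{prop:explore}(iv) and Lemma~\ref{lem:replay} apply to this replay as well. By Lemma~\ref{lem:extract}, we obtain a valid first entry w.h.p. Lemma~\ref{lem:conc} gives $\mu\le2\hat\mu+1/n$ w.h.p., and $g=0$ is calibrated because $\epsilon_1\ge H$. The initialization costs $O(n\kappa^{13})$.

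By Proposition~\ref{prop:search}(ii) and Lemma~\ref{lem:calibration}, each attempt preserves \eqref{eq:inv} w.h.p. Each attempt adds a type or doubles $N$, so there are at most $S+L$ of them.

Within an attempt, every policy satisfies $\Delta(\pi)\le2g(\pi)+2\epsilon_N$. There are $O(HL)$ replays, and so $O(HL^3N)$ episodes. By Proposition~\ref{prop:explore}(ii) and Lemma~\ref{lem:replay}, the expected sum of $g$ over all steps other than the probes of \textsc{Search} is $O(HL^2N\epsilon_N)$.

Each round has $O(\kappa^2\tau)$ nominees, and thus $O(\kappa^{14}(n+\sqrt n\,N^{1/4}))$ such probes. More precisely, the bound $SAL^2$ on the number of groups makes this count smaller by a factor $H^2$. There are $H$ rounds, and a probe adds at most $H$ to the sum of $g$. The probes therefore contribute
\[
O\bigl(\kappa^{14}(n+\sqrt n\,N^{1/4})\bigr)=O\bigl(\sqrt N+n\kappa^{28}\bigr).
\]
Given its starting point, an attempt thus has expected regret $\tilde O(H^4\sqrt{SAN}+n\kappa^{30})$.

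Let the last attempt run to its end, which only increases the regret. Let $N^{(i)}$ be the sample size of attempt $i$. A completed attempt uses at least $HN^{(i)}$ episodes, and $N$ at most doubles. Hence $\sum_iN^{(i)}\le3K/H+1$. By Cauchy--Schwarz, $\sum_i\sqrt{N^{(i)}}\le\sqrt{(S+L)(3K/H+1)}$. The total regret is therefore
\[
\tilde O\bigl(H^{7/2}S\sqrt{AK}+n\kappa^{31}\bigr)=\tilde O\bigl(H^3S\sqrt{AT}+n(SAH/\gamma)^{31}\bigr).
\]
This proves Theorem~\ref{thm:upper}. \qed

\appendix

\section{Proofs for Section~\ref{sec:analysis}}

\subsection{A concentration inequality}

Besides the inequalities of Chernoff, Hoeffding and Azuma, we use the following standard bound.

\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_t\in[0,1]$ be adapted, with conditional means $\bar Y_i$, and let $\zeta\in(0,1]$. With probability at least $1-2e^{-L}$,
\[
\Bigl|\sum_i(Y_i-\bar Y_i)\Bigr|\le\zeta\sum_i\bar Y_i+L/\zeta .
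\]
\end{lemma}

\begin{proof}
For $|v|\le1$ we have $e^v\le1+v+v^2$. The conditional variance of $Y_i$ is at most $\bar Y_i$. So $\exp\sum_i(\pm\zeta(Y_i-\bar Y_i)-\zeta^2\bar Y_i)$ has mean at most one. Apply Markov's inequality.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:explore} and Lemma~\ref{lem:replay}}\label{app:explore}

\emph{Claim (i).} Let $x$ have type $s\in\cD$. Its probes are independent draws from $\sigma_s$. By Hoeffding's inequality, their empirical law is w.h.p.\ within $\gamma/50$ of $\tilde\sigma_s$ on each of the at most $S^2$ test sets. Any other entry $\tilde\sigma_{s'}$ differs from $\tilde\sigma_s$ by at least $\gamma/4-2\kappa^{-3}$ on $\{\tilde\sigma_s>\tilde\sigma_{s'}\}$. Hence $\hat f(x)=s$.

\emph{Claim (ii).} By \cite[Section~4 and Lemma~4.1]{jin}, for $t\ge i\ge1$,
\begin{equation}\label{eq:alpha}
\sum_{j=1}^t\alpha^j_t=1,\qquad \alpha^i_t\le\frac{2H}t,\qquad \sum_{j\ge i}\alpha^i_j=1+\frac1H .
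\end{equation}
Let $(x_{k,h},a_{k,h})$ be the pair visited in round $h$ of episode $k$. Write $\bar W_h$, $\bar g_h$ and $\bar b_h$ for the sums over $k$ of $W_{k,h}$, $g_h$ and $b_{k,h}\wedge17H^2$ at these pairs. The policy is greedy and $W_{k,h}+g_h\le17H^2$. So at each visited pair,
\[
W_{k,h}+g_h\le(b_{k,h}\wedge17H^2)+\sum_i\alpha^i_tW_{k_i,h+1}(y_i).
\]
Sum over $k$ and use \eqref{eq:alpha} to get $\bar W_h+\bar g_h\le\bar b_h+(1+1/H)\bar W_{h+1}$. It follows that $\bar W_1+\sum_h\bar g_h\le e\sum_h\bar b_h$.

In each round, at most $n(\kappa^2+A)$ visits have an infinite bonus. Every other visit increases both counts in \eqref{eq:bonus}. Summing $1/t$ and $1/\sqrt t$, and using Cauchy--Schwarz over $(s,a)$, gives
\[
\bar b_h\lesssim H^2n\kappa^2+AL\,\lambda([n])+H^2L\bigl(L^2\sqrt{SAN}+SAL\,n\kappa^{16}\bigr)\lesssim H^2L^3\sqrt{SAN}+n\kappa^{18}.
\]
Thus $\bar W_1+\sum_h\bar g_h\lesssim N\epsilon_N/L$. By Lemma~\ref{lem:conc} with $\zeta=\frac12$, the same holds w.h.p.\ for the sums of conditional means, $\sum_k\langle\mu,W_{k,1}\rangle$ and $\sum_kg(\pi_k)$. Finally, $W_1\le W_{k,1}$.

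\emph{Claim (iii).} Fix $h,x,a$ and $t\ge1$. The terms $\alpha^i_tW_{k_i,h+1}(y_i)$ lie in $[0,32H^3/t]$, where we set a term to zero if its visit does not occur. Apply Lemma~\ref{lem:conc} with $\zeta=1/(2H)$, and use $W_{k_i,h+1}\ge W_{h+1}$. W.h.p., whenever $t$ visits occur,
\[
\sum_i\alpha^i_tW_{k_i,h+1}(y_i)\ge\Bigl(1-\frac1{2H}\Bigr)PW_{h+1}(x,a)-\frac{64H^4L}t .
\]
The last term is at most $\lambda(x)/(2t)$. If $W_h(x)<16H^2$, then $W_h(x)=\max_aQ_{k,h}(x,a)$ for some $k$. The claim follows because $b_{k,h}\ge b_h$.

\emph{Claim (iv).} Apply Lemma~\ref{lem:conc} to the indicators of $x_{k,h}=y$. For the first statement, condition on the start of the episode and take $\zeta=1$. For the second, condition on the preceding step and take $\zeta=\frac12$. In both cases use $N_h(y)\ge4L$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
By claim (iv) and Chernoff's bound, a replay visits each active $x$ at least $L^2N_h(x)/8$ times w.h.p. So it suffices that each replay has $O(L)N_h(x)$ requests at $x$.

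Step B1 requests at most $N_h(x,a)$ transitions from $(x,a)$. In Step B2, we have $\E\,m(x,a)\le N_h(x,a)(1+\ln N)$. In Step B3, the expected number is at most $4LN_h(x,a)$, including those for which $x$ is the peer. In both steps, the total at $x$ is a sum of independent terms of size at most $4N_h(x)$. By Lemma~\ref{lem:conc}, it is $O(L)N_h(x)$ w.h.p.

In \textsc{Search}, we always have $jm^2\ge n\kappa^{16}$, so $m'\le m$. Each of its replays therefore requests at most $2m\le2N_h(x)$ probes at $x$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:search}}\label{app:search}

\begin{lemma}\label{lem:witness}
Consider a bin with label $s$ and a witness $Y$ of size $M\in[\kappa^8,M_\star]$.
\begin{enumerate}[label=(\roman*)]
\item Given $Y$, a context of type $s$ is flagged with probability at most $e^{-L}$.
\item If all probes of the witness come from one type $c\ne s$, then w.h.p.\ it flags every tested context of type $c$.
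\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma_0=\gamma^2/25$, so that the threshold is $(|Y|+\gamma_0M/8)/d$. Let $m'$ be the number of test probes. Then $m'M/d\ge\kappa^4$.

For type $s$, \eqref{eq:valid} shows that each hash value has probability at most $(1+\kappa^{-3})/d$. So $Y$ has probability at most $(|Y|+\gamma_0M/16)/d\le2M/d$. By Chernoff's bound, a flag has probability $\exp(-\Omega(\gamma_0^2\kappa^4))\le e^{-L}$. This proves (i).

Let $\nu$ be the law of the hash value for type $c$. On the set $\{\sigma_c<\tilde\sigma_s\}$, the measure $\tilde\sigma_s$ exceeds $\sigma_c$ by at least $\gamma/4-\kappa^{-3}$. This set corresponds to at most $nA$ intervals. Keeping only the subintervals that lie entirely inside them loses length at most $2nA/d$. Hence $\sum_i(1/d-\nu_i)_+\ge\gamma/5$.

Put $\psi_i=(\nu_i-1/d)\wedge(1/d)$. Since $\sum_i(\nu_i-1/d)=0$,
\[
\sum_i\nu_i\psi_i=\sum_i\Bigl(\nu_i\psi_i-\frac{\nu_i-1/d}d\Bigr)=\sum_i\psi_i^2\ge\frac{\gamma_0}d ,
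\]
where the last step is Cauchy--Schwarz. Reveal the $M$ hash values one by one, and add $\psi_i$ whenever a new value $i$ appears. The total is at most $\nu(Y)-|Y|/d$. Each increment lies in $[-1/d,1/d]$. Its conditional mean is at least $(\gamma_0-\nu(Y'))/d$, where $Y'\subseteq Y$ is the set seen so far.

By Azuma's inequality, the total is w.h.p.\ at least the sum of these conditional means minus $\gamma_0M/(4d)$. If $\nu(Y)\le\gamma_0/2$, this gives
\[
\nu(Y)\ge(|Y|+\gamma_0M/4)/d .
\]
If $\nu(Y)>\gamma_0/2$, the same inequality holds because $2M/d\le2\kappa^{-3}\le\gamma_0/2$. Chernoff's bound now gives (ii).
\end{proof}

\begin{lemma}\label{lem:extract}
Let $\cD$ be valid, and let $m\le M_\star\le m|F|$. W.h.p., adding the output of \textsc{Extract}$(F,m)$, if any, keeps $\cD$ valid. If at least half of $F$ are impostors, then w.h.p.\ there is an output.
\end{lemma}

\begin{proof}
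Let $\sigma_X$ be the average probe law of the contexts in $X$. Apply Hoeffding's inequality, with a union bound over the at most $2^n$ sets $X$ and the $2^{nA}$ subsets of $[A]\times[n]$. W.h.p.,
\[
\|\hat\sigma_X-\sigma_X\|_1\le\gamma/100\qquad\text{whenever }m|X|\ge n\kappa^2 .
\]

Suppose that $X$ satisfies (a)--(c). By (b) and separation, at most one type supplies $n\kappa^2$ or more of its probes. By (a), there is such a type $c$, and it supplies all but a fraction $\kappa^{-5}$. Then $\|\hat\sigma_X-\sigma_c\|_1\le3\gamma/100$, so (c) shows that $c$ is not in $\cD$.

The second batch is independent of $X$. In it, every outcome has expected count at least $\kappa^8/(2A)$. By Chernoff's bound, the output lies w.h.p.\ between $(1-\kappa^{-3}/2)\sigma_X$ and $2\sigma_X$. We have $\sigma_X\ge(1-\kappa^{-5})\sigma_c$, and $P(y\mid x,a)\le q(y\mid f(y))$ for all $x$. Both inequalities in \eqref{eq:valid} follow.

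Now suppose that half of $F$ are impostors. Either $F_0=F$ or $|F_0|\ge L$, so w.h.p.\ a quarter of $F_0$ are impostors. One missing type then supplies at least $M_\star/(4S)\ge n\kappa^8$ probes of the first batch. Its contexts in $F_0$ satisfy (a)--(c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
Since $j$ doubles, S4 is executed at most $L$ times per bin. Whenever it is executed, $jm<M_\star$. Directly after a random seeding, this holds because $jm\le n\kappa^7+m_\star$. Otherwise it follows from S2 and S3. So Lemma~\ref{lem:witness} applies to all witnesses.

By Lemma~\ref{lem:conc}, each execution of S4 uses $O(LM_\star)$ probes w.h.p. So does \textsc{Extract}. Summing over the bins gives (i). Lemma~\ref{lem:extract} gives (ii).

We next show that, w.h.p., at least half of $F$ are impostors whenever S2 is reached. After S1, this follows from Lemma~\ref{lem:witness}(i). In S4, the test probes of different contexts are independent. The probability that some witness flags $j$ genuine contexts is thus at most $n^{2j}e^{-jL}$. Otherwise, every set added to $F'$ has at least $2j$ elements, of which fewer than $j$ are genuine.

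For (iii), let $\cC$ be the cohort of the given $x\in\cX_h$. If $m<M_\star$, then $m|\cC|\ge N_h(\cC)/2\ge4M_\star$. We claim that, w.h.p., $|F\cap\cC|\ge j$ throughout the search in its bin.

If $m\le m_\star$, then $j\le5n\kappa^{16}/m^2$. The expected size of $F\cap\cC$ after S1 is at least $4n\kappa^{18}/m^2\ge\kappa^2j/2$, and Chernoff's bound applies. If $m>m_\star$, then $x$ is nominated, and it enters $F$ by Lemma~\ref{lem:witness}(ii).

Suppose that the claim holds before S4. Either all $|\cC|\ge4j$ members are selected, or the expected number of selected members is
\[
\frac{|\cC|\kappa^8}{m'}\ge\frac{|\cC|\,jm}{2n\kappa^8}\ge2j\kappa .
\]
So w.h.p.\ at least $4j$ are selected. Fix $X\subseteq F\cap\cC$ with $|X|=j$. By Lemma~\ref{lem:witness}(ii), $Y_X$ flags all of them w.h.p. When the loop in S4 ends, fewer than $2j$ of them lie outside $F'$. Hence $|F'\cap\cC|\ge2j$, which proves the claim.

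The search in this bin therefore never stops at S3. It ends in \textsc{Extract}, which returns an entry by Lemma~\ref{lem:extract}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:silent}}\label{app:silent}

We work on the event of Proposition~\ref{prop:search}, and suppose that no entry is found. Then no frequent impostor is nominated, and each has $N_h(x)>m_\star$.

\emph{Claim (i).} The set $\cX_h$ is determined before the nominations. If one of the distributions in Step B4 gives it mass more than $w$, then $\tau$ draws miss it with probability at most $e^{-L}$.

\emph{Claim (ii).} If $N_h(s,a)<n\kappa^{14}$, then $\beta_h(s,a)\ge2$ and there is nothing to prove. Otherwise, active contexts account for at least half of $N_h(s,a)$. There are at most $L^2$ candidate groups, so the chosen group has
\[
m_G|G|\ge N_h(s,a)/(4L^2).
\]
By (i) and \eqref{eq:rare}, its fraction of impostors is $\iota\le w+n\kappa^{11}/(m_G|G|)\le\frac14$.

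By Hoeffding's inequality, w.h.p.\ every genuine member has an empirical mean within $\sqrt{L/m_G}$ of $P_s\phi(a)$. Their average is within $2\sqrt{L/(m_G|G|)}$. The median is then within $\sqrt{L/m_G}$ as well. So no genuine mean is clipped, and all clipped means are within $3\sqrt{L/m_G}$. Since $w\le|G|^{-1/2}$, the error is at most
\[
2\sqrt{\frac L{m_G|G|}}+3\iota\sqrt{\frac L{m_G}}\le5\sqrt{\frac L{m_G|G|}}+\frac{3\sqrt L\,n\kappa^{11}}{m_G|G|}\le\beta_h(s,a).
\]

\emph{Claim (iii).} In round $h$, the genuine members of this group played $a$ at least $\frac34m_G|G|\ge3N_h(s,a)/(16L^2)$ times. Apply Proposition~\ref{prop:explore}(iv).

\emph{Claim (iv).} W.h.p., every empirical mean in Step B2 is within $\sqrt{L/m(x,a)}$ of its expectation. With (ii), this has two consequences. Genuine contexts raise no alarm, and
\begin{equation}\label{eq:alarm}
\text{$x$ raises an alarm if $(x,a)$ is significant and $m(x,a)\theta_h(x,a)^2\ge16L$.}
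\end{equation}
Since $m(x,a)\ge N_h(x,a)$, the second statement of (iv) follows.

Suppose that a frequent impostor raises an alarm. It is not nominated, so $\tau$ other contexts with an alarm are nominated, each with more than $m_\star$ visits. These must be rare impostors. But $\tau m_\star>n\kappa^{11}$, which contradicts \eqref{eq:rare}.

\emph{Claim (v).} The heavy pairs are determined before Step B2. A heavy pair satisfies the condition in \eqref{eq:alarm} if $N_h(x,a)/U\ge32L/\theta_h(x,a)^2$. These events are independent, with probabilities $1\wedge\bigl(N_h(x,a)\theta_h(x,a)^2/(32L)\bigr)$. If the sum in (v) exceeds $32L^2$, one of them occurs with probability at least $1-e^{-L}$. A frequent impostor then raises an alarm, which contradicts (iv). \qed

\subsection{Proof of Proposition~\ref{prop:scores}}\label{app:scores}

Within a group, the counts $N_h(x)$ differ by at most a factor two. By Proposition~\ref{prop:silent}(i) and \eqref{eq:rare}, a uniform element of a group $G$ is thus an impostor with probability at most
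\begin{equation}\label{eq:peer}
w+2n\kappa^{11}/N_h(G).
\end{equation}

\emph{Claim (i).} We may assume that $N_h(x,a)\ge1$. Let $G$ be the $a$-group of $x$, and write $\theta=\theta_h(x,a)$. Since $x\notin B_h$, this group is not small, so \eqref{eq:peer} is at most $\frac14$. With probability at least $3/(4A(L+2))$, Step B3 picks the action $a$, a feature that attains $\theta$, and a genuine peer.

Given these choices, the sum in \eqref{eq:score} has mean $\pm\sqrt{m_G}\,\theta/L$ before clipping. By Proposition~\ref{prop:silent}(iv), this is at most $4/\sqrt L\le\frac12$ in absolute value. By Hoeffding's inequality, clipping occurs with probability at most $2e^{-L^2/32}$. It changes the value by at most $2\sqrt{m_G}/L$. Significance implies $\theta\ge N^{-1/2}$, so
\[
|\E[R\mid a,\phi,x']|\ge\sqrt{m_G}\,\theta/(2L).
\]
Now \eqref{eq:z} and $m_G\ge N_h(x,a)/2$ give $z_h(x)\gtrsim N_h(x,a)\theta^2/(AL^3)$. This implies the claim.

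\emph{Claim (ii).} By Proposition~\ref{prop:silent}(iv), $B_h$ consists of rare impostors and small groups. So $N_h(B_h)\le n\kappa^{11}+n\kappa^{14}$, which gives the first bound.

If a context and its peer are both genuine, then $R$ is symmetric and has mean zero. By \eqref{eq:z}, the value $z_h(x)$ of a genuine context is therefore at most the probability that its peer is an impostor. Inactive contexts have $z_h=0$. With \eqref{eq:peer} and $\nu(G)\le N_h(G)/N'$, we obtain
\[
\langle\nu,z_h\rangle\le\nu(\cX_h)+\frac{n\kappa^{11}}{N'}+\frac1A\sum_G\nu(G)\Bigl(w+\frac{2n\kappa^{11}}{N_h(G)}\Bigr)\le(4S+13)w+\frac{(1+2SL^2)n\kappa^{11}}{N'} .
\]
This implies the second bound.

\emph{Claim (iii).} Condition on everything before \textsc{Backup}$(h+1)$. Fix $x$ and $a$, and let $v=P(\cdot\mid x,a)-P_{\hat f(x)}(\cdot\mid a)$. The variables $Y_i=\langle v,Z^i_{h+1}\rangle$, $i\in[L]$, are independent and identically distributed, with mean $\langle v,z_{h+1}\rangle$.

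The signs $Z^i_{h+1}(y)$ are independent over $y$ and have variance at least $\frac34$. Hence $\E(Y_i-\E Y_i)^4\lesssim\|v\|_2^4\lesssim(\operatorname{Var}Y_i)^2$, and so $\E Y_i^4\lesssim(\E Y_i^2)^2$. By the Paley--Zygmund inequality,
\[
Y_i^2\ge\tfrac14\E Y_i^2\ge\tfrac14\langle v,z_{h+1}\rangle^2
\]
with probability at least an absolute constant. W.h.p., this happens for some $i\in[L]$. Since $Z^i_{h+1}$ is a feature, $\theta_h(x,a)\ge|Y_i|\ge\frac12|\langle v,z_{h+1}\rangle|$. \qed

\end{document}
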